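# Superlinear Convergence without Projections: A Strictly Feasible Method for Tame Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a randomized method for monotone variational inequalities on a compact convex set $K=\{x \mid g(x)\le 0\}$ with a Slater point. It evaluates the mapping $F$ and its Jacobian only in the interior of $K$, sees $K$ only through values and subgradients of $g$, and computes no projections. Each iteration makes $O(n^6)$ oracle calls and at least halves a computable bound on the gap. Suppose that $F$ satisfies a doubling condition and that $F$ and $g$ are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. Then the bound almost surely converges with Q-order greater than one, and accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ calls in expectation, with a constant depending on the instance. Neither smoothness of $g$ nor any regularity of the solutions is assumed. In particular, every nonsmooth semialgebraic convex function can be minimized over such a set at this rate with a black-box first-order oracle. Under the same doubling condition, convergence is R-superlinear in any o-minimal structure, provided that ratio tests for $K$ are available or $g$ belongs to a polynomially bounded structure.

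**Key Words.** Variational inequalities, complementarity problems, strict feasibility, projection-free methods, o-minimal structures, superlinear convergence.

## 1 Introduction

Let $g:\mathbb R^n\to\mathbb R$ be convex and negative somewhere, let
$$K:=\{x\mid g(x)\le 0\}$$
be compact, and let $F:\operatorname{int}K\to\mathbb R^n$ be continuously differentiable and monotone. These are our standing assumptions. The *variational inequality* asks for a point $x^*\in K$ with
$$F(x^*)^T(v-x^*)\ge 0\qquad\text{for all } v\in K. \tag{1}$$
If $K$ is a box, this is a mixed complementarity problem. Since $F$ may be undefined on the boundary, we measure accuracy by
$$\operatorname{gap}(x):=\sup_{v\in\operatorname{int}K}F(v)^T(x-v)$$
and call $X^*:=\{x\in K\mid \operatorname{gap}(x)\le0\}$ the set of *weak solutions*.

For boxes, Kanzow [11] gave a method that keeps its iterates strictly feasible, solves only linear systems, and converges superlinearly to strongly regular solutions. His method does not need monotonicity, but it does need projections. His paper ends with the problem of treating more complicated constraints without them.

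Projection-free methods for (1) exist, for example those based on linearized constraints [8], linear minimization [10] or cutting planes [18]. Their guaranteed rates are at best linear. Faster methods use more information about $K$. Semismooth Newton methods apply to tame data [2], but need an equation reformulation, usually built from the projection, together with nonsingularity. Error bounds can replace nonsingularity [5, 13]. Degenerate problems have also been approached through Puiseux expansions of a path, both in semidefinite programming [1, 17] and for polynomial systems [12]. There the path is given by explicit smooth equations.

Without such information, the question already contains an old problem of nonsmooth optimization: can a convex function be minimized superlinearly from values and subgradients alone? Lemaréchal and Mifflin [14] treated one variable. In higher dimensions, the results known to us assume special structure. The method of [16] is superlinear in its serious steps under second-order conditions, [15] treats nondegenerate maxima of smooth functions, and [4] requires sharp growth and knowledge of the optimal value.

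We show that tameness can replace these assumptions. The only additional hypothesis concerns $F$. We say that $F$ satisfies the *doubling condition* if there is a constant $\Lambda$ such that
$$d^TF'(x+sd)\,d\le\Lambda\, d^T\big(F(x+d)-F(x)\big)\quad\text{whenever } x\pm3d\in\operatorname{int}K,\ s\in[0,2]. \tag{2}$$
This holds for monotone mappings that are analytic around $K$, for strongly monotone Lipschitz mappings, for singular terms such as $\ln(x_i)e_i$, and for sums of these. We construct one algorithm, which knows none of the constants of the problem, with the following properties.

1. Under the standing assumptions, it is strictly feasible and the gap converges R-linearly (Theorem 4.2).
2. Suppose that (2) holds and that $F,g$ are definable in an o-minimal structure. If ratio tests are available, or if $g$ is definable in a polynomially bounded structure, then the gap almost surely converges R-superlinearly (Theorem 4.8 (a)).
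3. If (2) holds and $F,g$ are definable in a polynomially bounded structure, then accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ oracle calls in expectation (Theorem 4.8 (b)).

Solutions may be degenerate or nonisolated, and may lie at arbitrary singularities of the boundary. We count all oracle calls and assume exact real arithmetic. The constants in 2 and 3 depend on the instance, so there is no conflict with the worst-case bound of order $n\log(1/\varepsilon)$ in [19].

The idea is that a tame problem, viewed in suitable affine coordinates at smaller and smaller scales, becomes self-similar. We show that the generator of this self-similarity can be found from one linear system, whose equations come from random points at which the data are smooth. Following its flow skips many scales at once. The closest antecedent of this step that we know is the method of Jacobson and Oksman [9], which fits Euler's identity for a homogeneous model of a smooth objective. Our choice of coordinates uses enlargements of monotone operators [3], accuracy certificates [18], and a determinant term as for inscribed ellipsoids [20].

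Section 2 introduces these coordinates. Section 3 states the algorithm, and Section 4 proves its convergence. Examples follow in Section 5 and final remarks in Section 6.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{low}(M)$ is the lower triangular part of $M$, including the diagonal. The affine maps $Z(u)=z+Cu$ with lower triangular $C$ form a space $\mathcal L$ of dimension $N:=n(n+3)/2$, with the Frobenius inner product of the pairs $(z,C)$. A *frame* is an element of $\mathcal L$ whose matrix $C$ has a positive diagonal. Frames form a group under composition. In products, exponentials and spectral norms, we identify a frame $(z,C)$ and a vector field $\xi(u)=v+Du$ in $\mathcal L$ with
$$\begin{pmatrix}1&0\\ z&C\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\ v&D\end{pmatrix},$$
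respectively. The flow $e^{s\xi}$ then consists of frames. Finally, $\alpha,\alpha'$ denote signs, and
$$\rho:=256^n,\qquad\eta:=1/\rho .$$

## 2 Preliminaries

The results up to Proposition 2.4 hold for any closed convex set $K$ with nonempty interior and any monotone $F:\operatorname{int}K\to\mathbb R^n$. We will need this generality for a limit problem.

Following [3], call $(x,y)\in K\times\mathbb R^n$ an *$\varepsilon$-pair* if
$$(y-F(v))^T(x-v)\ge-\varepsilon\qquad\text{for all }v\in\operatorname{int}K .$$

**Lemma 2.1** *An $\varepsilon$-pair $(x,y)$ and an $\varepsilon'$-pair $(x',y')$ satisfy $(y-y')^T(x-x')\ge-2(\varepsilon+\varepsilon')$.*

**Proof.** Let $\bar x:=(x+x')/2$, $c\in\operatorname{int}K$, and $v:=\bar x+\lambda(c-\bar x)$ with $\lambda\in(0,1)$. Adding the two defining inequalities and using monotonicity gives
$$y^T(x-v)+y'^T(x'-v)+\varepsilon+\varepsilon'\ge2\lambda F(v)^T(\bar x-c)\ge2\lambda F(c)^T(\bar x-c).$$
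Let $\lambda\to0$. □

**Definition 2.2** *Let $t>0$. A frame $T(u)=x+Bu$ is* $t$-adapted *if there are vectors $y_i^\alpha$ such that all $(T(\alpha e_i),y_i^\alpha)$ are $2t$-pairs and*
$$m:=\frac1tB^T\sum_i(y_i^++y_i^-),\qquad M:=\frac1tB^T\big(y_1^+-y_1^-,\dots,y_n^+-y_n^-\big)$$
*satisfy $\|m\|\le\eta$ and $\|\operatorname{low}(M-I)\|_F\le\eta$.*

The problem *rescaled by $(T,t)$* has the feasible set $T^{-1}K$, the constraint function $g\circ T$, and the mapping $u\mapsto B^TF(Tu)/t$. A frame $E$ is $\tau$-adapted for the rescaled problem if and only if $TE$ is $\tau t$-adapted for the original one. Rescaling preserves (2) with the same $\Lambda$.

An adapted frame provides an approximate solution.

**Lemma 2.3** *Let $T$ be $t$-adapted, and let $U:=M-\operatorname{low}(M-I)$.*

*(a) $U$ is unit upper triangular, $\|U^{-1}\|\le21^{n-1}$, and $M$ is nonsingular.*

*(b) The rescaled mapping $G$ satisfies $(1-\|v\|_1)\|G(v)\|_\infty\le62$ for $\|v\|_1<1$.*

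*(c) The* center *$\hat x:=T(-M^{-1}m/n)$ lies in $\operatorname{int}K$, and $\operatorname{gap}(\hat x)\le32t$.*

**Proof.** After rescaling, $T=I$ and $t=1$. Put $b_i:=y_i^++y_i^-$, and let $M_i$ be the $i$th column of $M$. By Lemma 2.1,
$$(b_i-b_j+\alpha M_i-\alpha'M_j)^T(\alpha e_i-\alpha'e_j)+16\ge0 .$$
For a nonnegative function of two signs, the coefficients of $\alpha$ and $\alpha\alpha'$ are bounded in modulus by the mean. Here the mean is $M_{ii}+M_{jj}+16\le19$. Hence
$$|M_{ij}+M_{ji}|\le19,\qquad|(b_i-b_j)_i|\le19 .$$
The first inequality gives $|M_{ij}|\le20$. Averaging the second over $j$ gives $|(b_i)_i|\le20$, and then $|(b_j)_i|\le39$. Thus $\|y_i^\alpha\|_\infty\le30$.

By back substitution, the absolute row and column sums of $U^{-1}$ are at most $21^{n-1}$. Since $\|M-U\|\le\eta$, we obtain (a) and $\|M^{-1}\|\le2\cdot21^{n-1}$.

Next,
$$G(v)^T(\alpha e_i-v)\le(y_i^\alpha)^T(\alpha e_i-v)+2\qquad(v\in\operatorname{int}K). \tag{3}$$
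Choosing $i,\alpha$ with $\alpha G_i(v)=\|G(v)\|_\infty$ proves (b).

The vector $\gamma:=-M^{-1}m$ satisfies $\|\gamma\|<1$. With the positive weights $(1+\alpha\gamma_i)/(2n)$, the points $\alpha e_i$ average to $\hat x$ and the vectors $y_i^\alpha$ average to zero. Averaging (3) proves (c). □

The next result shows that adapted frames are unique up to a bounded distortion.

**Proposition 2.4** *If $T$ is $t$-adapted and $T'$ is $\tau t$-adapted with $\tau\in[\frac12,2]$, then $\|T^{-1}T'\|\le\rho$.*

**Proof.** We may assume $T=I$, $t=1$ and $T'=(z,C)$. Primes denote the data of $T'$, and $b_i$ is as above. Put
$$W:=\tau C^{-T}M',\qquad R:=\max\{\|C\|,\|C^{-1}\|,\|z\|,\|C^{-1}z\|\}.$$
By Lemma 2.1,
$$(b_i-b_j'+\alpha M_i-\alpha'W_j)^T(\alpha e_i-z-\alpha'Ce_j)+24\ge0 .$$
The means of these $n^2$ functions of $(\alpha,\alpha')$ add up to
$$\Sigma:=24n^2+n\operatorname{tr}M+n\tau\operatorname{tr}M'-n\,m^Tz+n\tau\, m'^TC^{-1}z\le28n^2+3n\eta R .$$
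The coefficients of $\alpha\alpha'$ and of $\alpha$ therefore satisfy
$$\|M^TC+W\|_F\le\Sigma,\qquad\sum_{i,j}\big|(b_i-b_j')_i-M_i^Tz\big|\le\Sigma .$$

The first inequality gives $\|U^TC+\tau C^{-T}U'\|_F\le\Sigma+3\eta R$. One summand is lower triangular, the other is upper triangular, and both have positive diagonals. Hence $\|U^TC\|_F\le\Sigma+3\eta R$.

In the second inequality, average over $j$ and use $|(b_i)_i|\le20$ and $\sum_jb_j'=\tau C^{-T}m'$. This gives $\|U^Tz\|\le\Sigma/n+20\sqrt n+3\eta R$. By Lemma 2.3 (a),
$$\max\{\|C\|,\|z\|\}\le21^{n-1}(48n^2+6n\eta R).$$
Exchanging the two frames gives the same bound for $\|C^{-1}\|$ and $\|C^{-1}z\|$. Since $21^{n-1}6n\eta\le\frac12$, it follows that $R\le96n^221^{n-1}$. Thus $\|T'\|\le1+2R\le\rho$. □

We now return to the standing assumptions and obtain adapted frames as zeros of a monotone operator. Let $\Omega\subset\mathcal L$ be the bounded, open, convex set of frames $Z$ with $Z(\pm e_i)\in\operatorname{int}K$ for all $i$. On $\operatorname{int}K$, define the monotone operator
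$$a_t(x):=\frac{F(x)}t+\frac{\partial g(x)}{-g(x)} .$$
By convexity, every $w\in\partial g(x)/(-g(x))$ satisfies
$$w^T(v-x)\le1\qquad\text{for all } v\in K. \tag{4}$$
For vectors $y=(y_i^\alpha)$ and numbers $d=(d_i)$, define $H[y,d]\in\mathcal L$ by
$$\langle H[y,d],Z'\rangle=\sum_{i,\alpha}(y_i^\alpha)^TZ'(\alpha e_i)-\sum_id_iC'_{ii}\qquad\text{for } Z'=(z',C')\in\mathcal L .$$
If $H[y,d]=(c,X)$, then the quantities of Definition 2.2 for the frame $(z,C)$, the vectors $y$ and the level $1$ satisfy
$$m=C^Tc,\qquad\operatorname{low}(M)=\operatorname{low}(C^TX)+\operatorname{diag}(d_iC_{ii}). \tag{5}$$
For $Z=(z,C)\in\Omega$, let $H_t(Z)$ be the set of all $H[y,d]$ with $y_i^\alpha\in a_t(Z(\alpha e_i))$ and $d_i=1/C_{ii}$. We call $Z$ *$t$-central* if $0\in H_t(Z)$. This notion is also compatible with rescaling.

**Proposition 2.5** *For every $t>0$, the operator $H_t$ is monotone, a $t$-central frame exists, and every such frame is $t$-adapted.*

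**Proof.** We may take $t=1$. Then $H_1=H^F+\partial\beta$, where $H^F$ is continuous and monotone and
$$\beta(Z):=-\sum_{i,\alpha}\ln\big(-g(Z(\alpha e_i))\big)-\sum_i\ln C_{ii}$$
is convex with compact level sets in $\Omega$. Fix $Z^\circ\in\Omega$ and $c>\beta(Z^\circ)$. By Ky Fan's inequality, the set $\{\beta\le c\}$ contains a point $Z$ with
$$\langle H^F(Z),Z'-Z\rangle+\beta(Z')-\beta(Z)\ge0\qquad\text{whenever }\beta(Z')\le c .$$
Then $\beta(Z)\le\beta(Z^\circ)+\|H^F(Z^\circ)\|_F\operatorname{diam}\Omega$. For large $c$, the point $Z$ is thus interior to the level set, so $0\in H_1(Z)$. The associated vectors form $1$-pairs by (4), and (5) gives $m=0$ and $\operatorname{low}(M-I)=0$. □

We will use the ellipsoid method in the following form.

**Proposition 2.6** *Let $\mathcal B\subset\mathcal L$ be a closed ball of radius $R$, let $0<\delta<R$, and suppose that an oracle assigns a nonzero vector to each point of $\mathcal B$. In $O(N^2\ln(2R/\delta))$ steps, the ellipsoid method produces points $Z_\ell\in\mathcal B$ with answers $H_\ell$ for which there are weights $\lambda_\ell\ge0$ with*
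$$\sum_\ell\lambda_\ell\|H_\ell\|_F=1,\qquad\max_{Z\in\mathcal B}\sum_\ell\lambda_\ell\langle H_\ell,Z_\ell-Z\rangle\le\delta . \tag{6}$$

**Proof.** Start from $\mathcal B$, and cut with a normal of $\mathcal B$ whenever a center lies outside it. If no such weights exist, the minimax theorem gives $Z\in\mathcal B$ with $\langle H_\ell,Z_\ell-Z\rangle>\delta\|H_\ell\|_F$ for all $\ell$. Then $Z+\frac{\delta}{2R}(\mathcal B-Z)$ survives all cuts. This is impossible after the stated number of steps, since each step multiplies the volume by at most $e^{-1/(2N+2)}$. □

Such weights can be computed by an explicit backward recursion, see [18].

We finally recall some facts on o-minimal structures [6, 7]. A structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. Examples are the semialgebraic sets, the globally subanalytic sets, and the expansion of the latter by all real powers. The structure $\mathbb R_{\rm an,exp}$, which also contains $\exp$ and $\ln$, is o-minimal but not polynomially bounded. A property holds *generically* if it holds outside a nowhere dense definable set. Such a set has measure zero.

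* **(O1)** A definable function of one variable is piecewise $C^1$ and monotone. The number of pieces is bounded in a definable family. In particular, one-sided limits exist in $[-\infty,\infty]$.
* **(O2)** A definable family of nonempty sets has a definable selection.
* **(O3)** Let $V$ be open and definable, and let finitely many definable subsets of $(0,1)\times V$ and definable functions on it be given. A generic $w\in V$ has a neighbourhood $V'$ and a number $\bar t>0$ such that $(0,\bar t)\times V'$ is contained in or disjoint from each subset, and each function is $C^1$ and monotone in $t$ there. This follows from cell decomposition.
* **(O4)** For a nonempty definable set $X$, we have $\dim(\operatorname{cl}X\setminus X)<\dim X$.
* **(O5)** In a polynomially bounded structure, a definable function with $\omega(t)\to0$ as $t\to0^+$ satisfies $|\omega(t)|\le t^\delta$ for some $\delta>0$ and all small $t$.

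**Lemma 2.7** *Let $h_t(w)$ be definable on $(0,1)\times V$, where $V$ is open, and let $h_0$ be its pointwise limit in $[-\infty,\infty]$ as $t\to0$.*

*(a) Near a generic point, the convergence is uniform in $[-\infty,\infty]$.*

*(b) If $h_0$ is finite, then near a generic point $h_0$ is $C^1$, and $\nabla h_t\to\nabla h_0$ and $t\,\partial_th_t\to0$ uniformly.*

**Proof.** The limit of $h_t/(1+|h_t|)$ is definable, hence generically continuous. So (a) follows from (O3) and Dini's theorem.

For (b), apply (a) also to the partial derivatives in $w$ and to $t\,\partial_th_t$, set to zero where they do not exist. A partial derivative in $w$ cannot diverge uniformly on an open set, since $h_0$ is finite. The gradients therefore converge uniformly near generic points, and their limit is $\nabla h_0$. If $t\,\partial_th_t(w)$ had a nonzero limit, integration in $t$ would show that $h_0(w)$ is infinite. □

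**Lemma 2.8** *Let $h$ be continuous and definable on an open set $V$, and let $\zeta$ be an affine vector field with $\nabla h^T\zeta=0$ almost everywhere. Then $h$ is constant on every arc of a trajectory of $\zeta$ in $V$.*

**Proof.** By (O1), $h$ is absolutely continuous on coordinate segments, with locally uniformly bounded variation. Hence $h\in W^{1,1}_{\rm loc}(V)$. The chain rule gives $h\circ e^{s\zeta}=h$ almost everywhere, locally and for small $s$. By continuity, equality holds everywhere. □

## 3 Algorithm

An *oracle call* at $x$ returns $g(x)$ and a subgradient, denoted by $\nabla g(x)$. If $g(x)<0$, it also returns $F(x)$ and $F'(x)$. Thus $g$ may be evaluated anywhere, but $F$ only at interior points.

As an option, we allow *ratio tests*. For $p\in\operatorname{int}K$ and $q\notin K$, such a test returns
$$r(p,q):=\max\{r\mid p+r(q-p)\in K\}$$
and a nonzero normal $\nu$ of $K$ at the corresponding boundary point. It counts as one call. The choice of subgradients and normals may be any measurable one.

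Our first building block tries to turn a given frame into an adapted one.

**Procedure 3.1** *(Centering; the input is a frame $T$, a level $t>0$ and a number $\varrho\ge\rho$)*

(C.1) Rescale the problem by $(T,t)$. Apply Proposition 2.6 to the ball of radius $\varrho^2$ about $0$, with $\delta:=\varrho^{-12}$. At $Z_\ell=(z_\ell,C_\ell)$, answer $H_\ell:=H[y_\ell,d_\ell]$, chosen as follows.

* If $Z_\ell\in\Omega$, take the element of $H_1(Z_\ell)$ given by the oracle.
* If $(C_\ell)_{ii}\le0$ for some $i$, take $d_{\ell i}=1$ for one such $i$, and set all other entries to zero.
* Otherwise, choose $i,\alpha$ with $g(Z_\ell(\alpha e_i))\ge0$, take $y_{\ell i}^\alpha=\nabla g(Z_\ell(\alpha e_i))$, and set all other entries to zero.

If some $H_\ell=0$, which is possible only in the first case, stop the ellipsoid method and put all weight on $\ell$.

(C.2) Let $\mu:=\sum_{Z_\ell\in\Omega}\lambda_\ell$. If $\mu=0$, report failure. Otherwise divide all weights by $\mu$, and set
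$$\bar Z:=\sum_{Z_\ell\in\Omega}\lambda_\ell Z_\ell,\qquad(\bar y,\bar d):=\sum_\ell\lambda_\ell(y_\ell,d_\ell).$$

(C.3) Report failure unless
$$\|H[\bar y,\bar d]\|_F\le\varrho^{-4}\quad\text{and}\quad\sum_\ell\lambda_\ell\langle H_\ell,Z_\ell-\bar Z\rangle\le\varrho^{-4}. \tag{7}$$
If (7) holds, return the frame $T\bar Z$ and its center, computed from $\bar y$ as in Lemma 2.3.

The second building block is the linear system. A *sample* is a list of $N$ pairs $(p,q)$ of points. To *draw a sample from $T$* means to apply $T$ to $2N$ independent standard Gaussian vectors. Each pair gives one linear equation for an unknown field $\xi(x)=v+Dx$ in $\mathcal L$:
$$\begin{aligned}
(q-p)^T\big(F'(p)\xi(p)+D^TF(p)+F(p)\big)&=0&&\text{if }p,q\in\operatorname{int}K,\\
\frac{\nabla g(p)^T\xi(p)}{g(p)}-\frac{\nabla g(q)^T\xi(q)}{g(q)}&=0&&\text{if }p,q\notin K,\\
\nu^T\xi\big(p+r(p,q)(q-p)\big)&=0&&\text{if }p\in\operatorname{int}K,\ q\notin K .
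\end{aligned} \tag{8}$$
The third line is used only if ratio tests are available. In all remaining cases the equation is $0=0$.

Given the current frame $T_k$ and level $t_k$, a *trial with sample $P$ and stepsize $s$* solves the system (8) for $P$ and calls Procedure 3.1 with $(e^{s\xi}T_k,\,e^{-s}t_k,\,\rho)$. The trial fails if the system is singular or the procedure fails. Otherwise it sets $t_{k+1}:=e^{-s}t_k$, and the output of the procedure becomes $(T_{k+1},x^{k+1})$.

**Algorithm 3.2** *(Strictly Feasible Projection-Free Method)*

(S.0) (Initialization)
Call Procedure 3.1 with $(I,1,\varrho)$ for $\varrho=\rho,\rho^2,\rho^4,\dots$ until it returns some $(T_0,x^0)$. Set $t_0:=1$, $k:=0$, $j:=1$, and draw a sample $P$ from $T_0$.

(S.1) (Long Step)
Make a trial with $P$ and $s:=1+\ln(1/t_k)/\sqrt j$. If it succeeds, replace $P$ by $e^{s\xi}P$ and go to (S.5).

(S.2) (Medium Step)
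Make a trial with a new sample drawn from $T_k$ and with $s:=1/\upsilon$, where $\upsilon$ is independent and uniform on $(0,1)$. If it succeeds, go to (S.4).

(S.3) (Safe Step)
Set $t_{k+1}:=t_k/2$, and obtain $(T_{k+1},x^{k+1})$ from Procedure 3.1 with $(T_k,t_{k+1},\rho)$.

(S.4) (New Sample)
Set $j\leftarrow j+1$ and draw a new sample $P$ from $T_{k+1}$.

(S.5) (Update)
Set $k\leftarrow k+1$ and go to (S.1).

The equations (8) ask that the flow of $\xi$ preserve the feasible set while multiplying the quantity $(q-p)^TF(p)$ by $e^{-s}$. For example, if $F=(0,1)^T$ and $g(x)=x_1^4-x_2$ near the origin, then $\xi(x)=-(x_1/4,\,x_2)^T$ solves all of them there. An exact symmetry of this kind maps a $t$-adapted frame to an $e^{-s}t$-adapted one. A general problem has no exact symmetry, but we will see that a tame problem has an asymptotic one.

## 4 Convergence Properties

We begin with the centering procedure.

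**Lemma 4.1** *Procedure 3.1 makes $O(n^5\ln\varrho)$ oracle calls. Every frame that it returns is $t$-adapted. It does not fail if some $t$-central frame $Z^*$ satisfies $\|T^{-1}Z^*\|\le2\varrho$ and $\|(Z^*)^{-1}T\|\le2\varrho$.*

**Proof.** The count follows from Proposition 2.6, since each step makes at most $2n$ calls. We work in the rescaled problem, so that $T=I$ and $t=1$.

Suppose that (7) holds, and write $\bar Z=(\bar z,\bar C)$. The sum in (7) equals $\sum_{i,\alpha}\varepsilon_i^\alpha+\sum_i\varepsilon_i$, where
$$\varepsilon_i^\alpha:=\sum_\ell\lambda_\ell(y_{\ell i}^\alpha)^T\big(Z_\ell(\alpha e_i)-\bar Z(\alpha e_i)\big),\qquad\varepsilon_i:=\sum_\ell\lambda_\ell d_{\ell i}\big(\bar C_{ii}-(C_\ell)_{ii}\big).$$
In $\varepsilon_i^\alpha$, the terms with $Z_\ell\in\Omega$ have a nonnegative sum by monotonicity of $a_1$. The other terms are nonnegative by the subgradient inequality. Moreover, $\varepsilon_i\ge\bar d_i\bar C_{ii}-1\ge0$, where the last step is Jensen's inequality. So all these numbers are nonnegative, and their sum is at most $\varrho^{-4}$.

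For $v\in\operatorname{int}K$, monotonicity of $F$, (4) and the subgradient inequality give
$$(\bar y_i^\alpha)^T\big(\bar Z(\alpha e_i)-v\big)+\varepsilon_i^\alpha=\sum_\ell\lambda_\ell(y_{\ell i}^\alpha)^T\big(Z_\ell(\alpha e_i)-v\big)\ge F(v)^T\big(\bar Z(\alpha e_i)-v\big)-1 .$$
Thus the $(\bar Z(\alpha e_i),\bar y_i^\alpha)$ are $2$-pairs. From (5) and $\|\bar C\|\le\varrho^2$ we obtain $\|m\|\le\varrho^{-2}$ and $\|\operatorname{low}(M-I)\|_F\le\varrho^{-2}+\varrho^{-4}\le\eta$. Hence $\bar Z$ is $1$-adapted.

Now let $Z^*=(z^*,C^*)$ be as in the last statement. We may assume that all $H_\ell\ne0$. Put $Z^\circ:=(z^*,C^*/2)$. Both $Z^*$ and $Z^\circ$ have norm at most $\varrho^2/2$ in $\mathcal L$.

Let $\|Y-Z^\circ\|_F\le\varrho^{-2}$. Then $E:=(Z^*)^{-1}Y$ is within $2/\varrho$ of $(0,I/2)$. So $\|E(\alpha e_i)\|_1\le\frac34$, the diagonal of $E$ is at least $\frac14$, and $Y\in\Omega$. In the coordinates of $Z^*$, Lemma 2.3 (b) and (4) bound the values of $a_1$ at the points $E(\alpha e_i)$ by $252$ in the maximum norm. Transforming back, every element of $H_1(Y)$ has norm at most $2\varrho\cdot720n^{3/2}\le\varrho^3$.

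Apply this to $Y_\ell:=Z^\circ+\varrho^{-2}H_\ell/\|H_\ell\|_F$. If $Z_\ell\in\Omega$, monotonicity gives $\langle H_\ell,Z_\ell-Y_\ell\rangle\ge-2\varrho^5$. Otherwise this product is nonnegative. With the weights of (6), we get
$$\varrho^{-12}\ge\sum_\ell\lambda_\ell\langle H_\ell,Z_\ell-Z^\circ\rangle\ge\varrho^{-2}-2\varrho^5\mu ,$$
so $\mu\ge\varrho^{-8}$. After division by $\mu$, the maximum in (6) is at most $\varrho^{-4}$. The choice $Z=\bar Z$ gives the second inequality in (7). Since $\langle H_\ell,Z_\ell-Z^*\rangle\ge0$ for all $\ell$, letting $Z$ range over the unit ball about $Z^*$ gives the first. □

Global convergence needs only the standing assumptions.

**Theorem 4.2** *For every outcome of the random choices, Algorithm 3.2 is well-defined, evaluates $F$ only in $\operatorname{int}K$, and makes $O(n^6)$ oracle calls per iteration after a finite initialization. Each $T_k$ is $t_k$-adapted, and*
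$$x^k\in\operatorname{int}K,\qquad\operatorname{gap}(x^k)\le32t_k,\qquad t_{k+1}\le t_k/2 .$$
*Every accumulation point $x^*$ of $\{x^k\}$ belongs to $X^*$. If $F$ extends continuously to $x^*$, then $x^*$ solves (1).*

**Proof.** By Proposition 2.5 and Lemma 4.1, Step (S.0) terminates. By Proposition 2.4, the call in (S.3) does not fail. All trials use $s\ge1$. The displayed statements now follow from Lemma 2.3 (c).

The gap is lower semicontinuous, so $x^*\in X^*$. For $v\in\operatorname{int}K$ and $\lambda\in(0,1)$, this gives $F(x^*+\lambda(v-x^*))^T(v-x^*)\ge0$. Letting $\lambda\to0$ proves (1) for interior $v$, and hence for all $v\in K$. □

For the rest of this section we make the following assumption.

**(T)** *$F$ satisfies (2), and $F$ and $g$ are definable in an o-minimal structure. In addition, ratio tests are available or $g$ is definable in some polynomially bounded structure.*

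By (O2), we can fix a definable curve of $t$-central frames $Z_t$, together with their vectors $y_i^\alpha(t)$. This curve is used only in the analysis. For small $t$, define the vector field
$$A_t:=-t\,Z_t^{-1}\frac{dZ_t}{dt}\in\mathcal L .$$

**Lemma 4.3** *$A_t$ has a finite limit $A_0$ as $t\to0$.*

**Proof.** For $\lambda\in[\frac12,1]$, let $E_t(\lambda):=Z_t^{-1}Z_{\lambda t}$. By Proposition 2.4, this matrix and its inverse have norm at most $\rho$. By (O1), its variation in $\lambda$ is bounded independently of $t$. Since $A_{\lambda t}=-\lambda E_t(\lambda)^{-1}E_t'(\lambda)$, the integrals $\int_{1/2}^1\|A_{\lambda t}\|\,d\lambda$ are bounded. Each entry of $A_t$ has a limit by (O1), and this limit must then be finite. □

Let $K_t$, $g_t$ and $G_t$ be the data of the problem rescaled by $(Z_t,t)$. By o-minimality, each point lies in $K_t$ for all small $t$ or for no small $t$. The points of the first kind form a definable convex set that contains all $\pm e_i$. Let $Q$ be its interior, and put $Q^e:=\mathbb R^n\setminus\operatorname{cl}Q$. Every compact subset of $Q$ is interior to a polytope contained in $Q$, and so lies in $\operatorname{int}K_t$ for small $t$.

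**Lemma 4.4** *The mappings $G_t$ converge pointwise on $Q$ to a continuous monotone mapping $G_0$. The identity frame is $1$-adapted for the problem $(\operatorname{cl}Q,G_0)$.*

**Proof.** Let $\Gamma\subset Q$ be compact and convex and contain $\Gamma_0:=\{v\mid\|v\|_1\le\frac12\}$. Choose $r\in(0,1/(4\sqrt n)]$ such that the closed $3r$-neighbourhood of $\Gamma$ lies in $Q$. For $u\in\Gamma$ and $v\in\Gamma_0\setminus\{u\}$, put
$$d:=r\,\frac{u-v}{\|u-v\|},\qquad\varphi(s):=d^TG_t(v+sd).$$
The function $\varphi$ is nondecreasing, and Lemma 2.3 (b) bounds $\varphi(0)$ and $\varphi(1)$. For small $t$ and integers $0\le i\le\|u-v\|/r$, condition (2) gives
$$\varphi(i+2)-\varphi(i+1)\le\Lambda\big(\varphi(i+1)-\varphi(i)\big).$$
So $(u-v)^TG_t(u)$ is bounded, uniformly in $u$, $v$ and small $t$. Comparing $v=0$ with $v=e_i/2$ shows that $G_t$ is uniformly bounded on $\Gamma$. By (O1), the limit $G_0$ exists on $Q$.

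Now (2) with $s=0$, together with this bound on a slightly larger set, bounds $d^TG_t'(u)d$ for $u\in\Gamma$ and $\|d\|=r$. Hence there is a constant $L_\Gamma$ with
$$0\le(G_0(v)-G_0(u))^T(v-u)\le L_\Gamma\|v-u\|^2\qquad(u,v\in\Gamma).$$
Suppose that $u^i\to u\in\operatorname{int}\Gamma$ and $G_0(u^i)\to y$. The same inequalities then hold with $y$ in place of $G_0(u)$. Subtracting gives $|(y-G_0(u))^T(v-u)|\le L_\Gamma\|v-u\|^2$ for all $v\in\Gamma$, so $y=G_0(u)$. Thus $G_0$ is continuous.

Finally, the rescaled vectors $y_i^\alpha(t)$ are bounded by the proof of Lemma 2.3, so they converge. All conditions in Definition 2.2 pass to the limit. □

Outside $Q$, the values of $g_t$ may have different orders of magnitude in different regions. The next lemma shows that their ratios still detect the boundary.

**Lemma 4.5** *Let $g$ be definable in a polynomially bounded structure. Then $Q^e$ has a dense, open, definable subset $O$ with the following property. For each connected component $O'$ of $O$ and each $q_0\in O'$, the functions $g_t/g_t(q_0)$ converge on $O'$ to a positive continuous function.*

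**Proof.** We first claim that there is a number $L_0$ such that no function $\varphi(s)=g(x+s(x'-x))$ satisfies $\varphi>0$ and $\varphi'_+\ge L_0\varphi$ throughout $[0,1]$. Otherwise (O2), applied in the polynomially bounded structure, gives definable endpoints $x_L,x_L'$ for all $L>0$ with $g(x_L')/g(x_L)\ge e^L$. This is impossible.

For $p\in Q^e$ and small $t$, we have $g_t(p)>0$. Let $L_t(p):=g_t'(p;p)/g_t(p)$, where the numerator is the directional derivative. If $L_t\to\infty$ on an open set, then by Lemma 2.7 (a) this happens uniformly on a radial segment, contradicting the claim. Hence, by (O3) and Lemma 2.7 (a), there is a dense, open, definable set $O\subseteq Q^e$ on which, locally and for all small $t$, the function $g_t$ is positive and $L_t$ is uniformly bounded above.

Since $g_t(\pm e_i)<0$, every $w\in\partial g_t(p)$ satisfies
$$\|w\|_\infty\le w^Tp\le L_t(p)\,g_t(p).$$
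So the functions $\ln g_t$ are locally uniformly Lipschitz on $O$. Together with (O1), this proves the lemma. □

We now write (8) in a uniform way. In the three cases of (8), define, respectively,
$$h(p,q):=(q-p)^TF(p),\qquad h(p,q):=\frac{g(p)}{g(q)},\qquad h(p,q):=r(p,q).$$
Put $\kappa:=1$ in the first case and $\kappa:=0$ otherwise. Where no case applies, put $h:=0$. Frames and fields act on $w=(p,q)$ componentwise. In each of the three cases, if $h$ is differentiable at $w$, the equation in (8) is a nonzero multiple of
$$\nabla h(w)^T\xi(w)+\kappa h(w)=0 . \tag{9}$$
In the third case, this holds because $r$ is bounded above by the corresponding ratio for the supporting halfspace, with equality at $w$, so the two gradients agree.

Let $h_t(w):=t^{-\kappa}h(Z_tw)$. This function has a finite continuous limit $h_0$ on the following open sets.

* On $Q\times Q$, the limit is $(q-p)^TG_0(p)$.
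* If ratio tests are available, the limit on $Q\times Q^e$ is the ratio $r$ for the set $\operatorname{cl}Q$.
* If they are not available, the limit on each $O'\times O'$ is $\psi(p)/\psi(q)$, where $\psi$ is the function from Lemma 4.5.

Let $V$ be the union of the applicable sets. It is definable. Call $w\in V$ *regular* if, near $w$ and for small $t$, the case in (8) is constant, $h_t$ is $C^1$ in $(t,w)$, and the conclusions of Lemma 2.7 (b) hold. Generic points of $V$ are regular.

The following rigidity result is the main step.

**Proposition 4.6** *If $\xi\in\mathcal L$ satisfies $\nabla h_0(w)^T\xi(w)=0$ at all regular points $w$, then $\xi=0$.*

**Proof.** Write $\Phi_s:=e^{s\xi}$, and let $D$ be the linear part of $\xi$. By Lemma 2.8, $h_0$ is constant along arcs of the flow in $V$. We first show that $\Phi_sQ=Q$ for all $s$. We may assume $Q\ne\mathbb R^n$.

*Case 1: Ratio tests are available.* Every $z\in\partial Q$ has the form $p+h_0(p,q)(q-p)$ with $p\in Q$ and $q\in Q^e$. The flow is affine and preserves $h_0(p,q)$ for small $|s|$, so $\Phi_sz\in\partial Q$ for these $s$. As $\partial Q$ is closed, it is invariant for all times. Then so is $Q$.

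*Case 2: Ratio tests are not available.* By (O4), the closure of $Q^e\setminus O$ meets $\partial Q$ in a set of dimension less than $n-1$. Hence almost every $z\in\partial Q$ has a neighbourhood in which $\partial Q$ is a $C^1$ hypersurface whose outer side lies in a single component $O'$. Fix such a point $z$, and fix $\lambda>1$ with $q:=\lambda z\in O'$.

Let $\varepsilon\in(0,1)$. If $p\in O'$ is close to $z$, then $(1-\varepsilon)p\in Q$ and $\lambda p\in O'$. Convexity of $g_t$ along the ray through $p$ gives
$$\psi(p)\le\frac{\varepsilon}{\lambda-1}\,\psi(\lambda p).$$
Therefore $\psi(p)\to0$ as $p\to z$ in $O'$.

Suppose that $\xi(z)$ is not tangent to $\partial Q$. After replacing $\xi$ by $-\xi$ if necessary, both $\Phi_sz$ and $\Phi_sq$ lie in $O'$ for small $s>0$. Then $\psi(\Phi_sz)/\psi(\Phi_sq)$ is a positive constant. But it tends to zero as $s\to0$, a contradiction.

So $\xi$ is tangent to $\partial Q$ almost everywhere. By the divergence theorem, the distributional derivative of the indicator function of $Q$ along $\xi$ vanishes. Hence $\Phi_sQ$ and $Q$ agree up to a null set. Both sets are open and convex, so they are equal.

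In both cases $Q\times Q$ is invariant. The constancy of $h_0$ along the flow now means that
$$e^{sD^T}G_0(\Phi_su)=G_0(u)\qquad(u\in Q,\ s\in\mathbb R).$$
In other words, r	escaling the limit problem by $(\Phi_s,1)$ does not change it. By Lemma 4.4, every $\Phi_s$ is thus $1$-adapted for that problem. Proposition 2.4 gives $\|e^{s\xi}\|\le\rho$ for all real $s$. Since $\xi$ is triangular, its diagonal must vanish. Then $e^{s\xi}$ is a bounded polynomial in $s$, and so $\xi=0$. □

As a consequence, one linear system predicts the curve $Z_t$ over a long range.

**Proposition 4.7** *There are closed balls $V_1,\dots,V_N\subset\mathbb R^{2n}$ of positive radius, constants $L,\bar t>0$, and a definable function $\omega(t)\to0$ with the following property. Let $t\le\bar t$, and let the $i$th pair of a sample lie in $Z_tV_i$ for each $i$. Then the system (8) has a unique solution $\xi$, and*
$$Y(s):=Z_{te^{-s}}^{-1}\,e^{s\xi}\,Z_t\quad\text{satisfies}\quad\|Y(s)-I\|\le\omega(t)e^{Ls}\qquad(s\ge0). \tag{10}$$

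**Proof.** By Proposition 4.6, there are regular points $w^1,\dots,w^N$ for which the functionals $\xi\mapsto\nabla h_0(w^i)^T\xi(w^i)$ are linearly independent. Choose small balls $V_i$ about them. For small $t$, the functionals $\xi\mapsto\nabla h_t(w)^T\xi(w)$, with one point $w$ from each ball, form a uniformly invertible matrix.

Put $\hat A:=Z_t^{-1}\xi Z_t\in\mathcal L$. Equation (9) at $Z_tw$ reads
$$\nabla h_t(w)^T\hat A(w)+\kappa h_t(w)=0 ,$$
so the system has a unique solution. On the other hand, differentiating the definition of $h_t$ gives
$$\nabla h_t(w)^TA_t(w)+\kappa h_t(w)=-t\,\partial_th_t(w).$$
The right-hand side tends to zero uniformly on the balls. Subtracting shows that $\hat A-A_t\to0$, uniformly over the admissible samples.

Let $\omega(t)$ be the supremum of $\|\hat A-A_\tau\|$ over these samples and all $\tau\le t$. It is definable, and it tends to zero by Lemma 4.3. For small $t$, we also have $\|\hat A\|+\|A_\tau\|\le L:=2\|A_0\|+1$. With $\tau=te^{-s}$, we have $Y(0)=I$ and
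$$Y'=-A_\tau(Y-I)+(Y-I)\hat A+(\hat A-A_\tau).$$
Gronwall's inequality gives (10). □

We can now prove the main result.

**Theorem 4.8** *Let the standing assumptions and (T) hold, and let $\{x^k\}$, $\{t_k\}$ be generated by Algorithm 3.2.*

*(a) Almost surely $t_k^{1/k}\to0$. Thus $\operatorname{gap}(x^k)$ converges to zero R-superlinearly, and accuracy $\varepsilon$ is reached after $o(\log(1/\varepsilon))$ oracle calls.*

*(b) Suppose that $F$ and $g$ are definable in a polynomially bounded structure. Then, almost surely, the algorithm eventually takes only long steps, and there is a random $\theta>0$ with*
$$t_{k+1}\le t_k^{1+\theta}\qquad\text{for all large }k .$$
*The expected number of oracle calls until $32t_k\le\varepsilon$ is $O(\log\log(1/\varepsilon))$, with a constant depending on the instance. Moreover, $\operatorname{dist}(x^k,X^*)\le t_k^\gamma$ for some $\gamma>0$ and all large $k$.*

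**Proof.** Put $\sigma_k:=\ln(1/t_k)\ge k\ln2$ and $E_k:=Z_{t_k}^{-1}T_k$. By Proposition 2.4, both $E_k$ and $E_k^{-1}$ have norm at most $\rho$. This has two consequences.

First, call a sample *good at iteration $k$* if its $i$th pair lies in $Z_{t_k}V_i$ for each $i$. Call it *very good* if this holds for the concentric balls of half the radius. In the coordinates of $Z_{t_k}$, a sample drawn from $T_k$ consists of Gaussian vectors transformed by $E_k$. Its density is bounded below on bounded sets, uniformly in $k$. So, given the past, it is very good with probability at least some fixed $\pi_0>0$.

Second, if $t_k\le\bar t$, a trial with a good sample succeeds whenever
$$\omega(t_k)e^{Ls}\le\tfrac12 . \tag{11}$$
Indeed, $Z_{t_ke^{-s}}^{-1}e^{s\xi}T_k=Y(s)E_k$. By (10), this matrix and its inverse have norm at most $2\rho$, so Lemma 4.1 applies.

(a) Fix $S>1$, and let $\Delta_k:=\min\{\sigma_{k+1}-\sigma_k,S\}$. Since $j\le k+1$, the stepsize in (S.1) is at least $k\ln2/\sqrt{k+1}$. So there is a deterministic index beyond which a successful long step gives $\Delta_k=S$ and (11) holds for all $s\le S$.

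If the long step fails at such an iteration, the medium step succeeds whenever its sample is good and $1/\upsilon\le S$. Since $\int_{1/S}^1d\upsilon/\upsilon=\ln S$, we obtain in either case
$$\mathbb E[\Delta_k\mid\text{past}]\ge\pi_0\ln S .$$
The strong law for bounded martingale differences gives $\liminf\sigma_k/k\ge\pi_0\ln S$ almost surely. Letting $S\to\infty$ through the integers proves (a).

(b) Carry out the preceding constructions in the polynomially bounded structure. By (O5), $\omega(t)\le t^\delta$ for small $t$. Suppose that $j$ is large, and in particular that $\sqrt j\ge2L/\delta$. Since $k\ge j-1$, the stepsize in (S.1) satisfies
$$\omega(t_k)e^{Ls}\le e^Lt_k^{\delta/2}\le e^L2^{-k\delta/2}. \tag{12}$$
Thus a good stored sample $P$ produces a successful long step. The coordinates $Z_{t_k}^{-1}P$ of the sample are then replaced by
$$Z_{t_{k+1}}^{-1}e^{s\xi}P=Y(s)Z_{t_k}^{-1}P .$$
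By (10), they move by at most a fixed multiple of the right-hand side of (12). The sum of these bounds over $k\ge j-1$ tends to zero as $j\to\infty$.

Hence there is a deterministic $j_0$ with the following property. If the sample drawn in (S.4) for some $j\ge j_0$ is very good, then by induction it stays good forever, and all later long steps succeed. The final value $J$ of the counter $j$ therefore satisfies
$$\mathbb P(J>j_0+i)\le(1-\pi_0)^i\qquad(i\ge0).$$
So $J$ is finite almost surely and has finite mean.

The long step fails in exactly $J-1$ iterations. Every other iteration gives $\sigma_{k+1}\ge(1+J^{-1/2})\sigma_k$, which is the claim with $\theta:=J^{-1/2}$. Since $\sigma_1\ge\ln2$, we reach $32t_k\le\varepsilon$ within $O(J+\sqrt J\log\log(1/\varepsilon))$ iterations. Taking expectations and using Theorem 4.2 gives the bound on the number of calls.

Finally, the function
$$t\mapsto\sup\{\operatorname{dist}(x,X^*)\mid x\in K,\ \operatorname{gap}(x)\le32t\}$$
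is definable. It tends to zero because $K$ is compact and the gap is lower semicontinuous. The last statement follows from (O5). □

## 5 Examples

We first verify the doubling condition for the classes named in the introduction.

**Proposition 5.1** *Condition (2) holds for every finite sum of mappings of the following types:*

*(a) strongly monotone, Lipschitz continuous $C^1$ mappings on $\operatorname{int}K$;*

*(b) mappings that are monotone on $K$ and real analytic on a neighbourhood of $K$;*

*(c) mappings $x\mapsto\chi(a^Tx+b)\,a$, where $a^Tx+b>0$ on $\operatorname{int}K$ and $\chi'(r)=cr^\gamma$ with $c>0$, $\gamma\in\mathbb R$.*

**Proof.** Condition (2) is preserved under sums. In case (a), take for $\Lambda$ the ratio of the Lipschitz constant to the modulus of monotonicity. In case (c), the values of $a^T(x+sd)+b$ for $|s|\le2$ differ by a factor of at most $5$, so $\Lambda=5^{|\gamma|}$ works.

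In case (b), choose a polytope $K'\supseteq K$ inside the domain of analyticity. For $x\pm3d\in K'$, put $\varphi(s):=d^TF'(x+sd)d$. We claim that
$$\max_{[0,2]}\big(|\varphi|+|\varphi'|\big)\le\Lambda'\max_{[0,1]}|\varphi| \tag{13}$$
for some $\Lambda'\ge1$ independent of $x$ and $d$.

Otherwise, the curve selection lemma for subanalytic sets gives an analytic arc $(x(\tau),d(\tau))$, defined also at $\tau=0$, along which the left-hand side is positive for $\tau>0$ and the ratio of the two maxima is unbounded as $\tau\to0$. Along this arc,
$$\varphi(s)=\tau^i\tilde\varphi(\tau,s),$$
where $\tilde\varphi$ is analytic and $\tilde\varphi(0,\cdot)\not\equiv0$. By analyticity, $\tilde\varphi(0,\cdot)$ does not vanish identically on $[0,1]$. So the ratio stays bounded, a contradiction.

If $x\pm3d\in\operatorname{int}K$, then $\varphi\ge0$. By (13), $\varphi$ is at least half of $\max_{[0,1]}\varphi$ on a subinterval of $[0,1]$ of length $1/(2\Lambda')$. Hence
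$$\max_{[0,2]}\varphi\le4\Lambda'^2\int_0^1\varphi(s)\,ds ,$$
which is (2). □

Our first application concerns the logarithmic terms that motivate strict feasibility in [11].

**Corollary 5.2** *Let $K=[l,u]$ with finite bounds $l_i<u_i$, described by $g(x)=\max_i\max\{l_i-x_i,x_i-u_i\}$. Let $F$ be a finite sum of mappings of types (b) and (c). Then Algorithm 3.2 almost surely reduces the gap of this mixed complementarity problem R-superlinearly. If no logarithm occurs, that is, if $\gamma\ne-1$ in all terms of type (c), then the conclusions of Theorem 4.8 (b) hold.*

**Proof.** The function $g$ is semialgebraic, and $F$ is definable in $\mathbb R_{\rm an,exp}$. Without logarithms, $F$ is definable in the expansion of the globally subanalytic sets by real powers. Apply Proposition 5.1 and Theorem 4.8. □

The same proof works for every semialgebraic convex $g$ satisfying the standing assumptions. This covers, for example, compact spectrahedra with a strictly feasible point, described by a largest eigenvalue.

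The second application is black-box convex minimization.

**Corollary 5.3** *Let $f,g:\mathbb R^n\to\mathbb R$ be convex and definable in a polynomially bounded o-minimal structure, for example semialgebraic. Let $K=\{x\mid g(x)\le0\}$ be compact with a Slater point, and let a number $\bar r>f^*:=\min_Kf$ be given. Using only values and subgradients of $f$ and $g$ at points of $\mathbb R^n$, one can compute a point $x\in\operatorname{int}K$ with a certified bound $f(x)-f^*\le\varepsilon$ in an expected number of $O(\log\log(1/\varepsilon))$ oracle calls. The constant depends on the instance, but the algorithm does not.*

**Proof.** Apply Theorem 4.8 (b) in $\mathbb R^{n+1}$, with the constraint function
$$(x,r)\mapsto\max\{g(x),\ f(x)-r,\ r-\bar r\}$$
and the constant mapping $F=e_{n+1}$. The standing assumptions and (2) hold. The gap of a feasible point $(x,r)$ is $r-f^*\ge f(x)-f^*$. □

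## 6 Concluding Remarks

For tame monotone problems on compact convex sets that satisfy the doubling condition, superlinear convergence does not require projections, a smooth description of the constraints, or a regular solution. This answers the closing question of [11] for that class, in terms of oracle calls and with the oracles specified in (T).

The result is theoretical, and we have made no numerical tests. The linear systems have dimension $n(n+3)/2$, and certifying a step costs $O(n^6)$ calls. The constants $\pi_0$ and $\theta$ may be very small, and we do not obtain quadratic convergence. The doubling condition is used only in Lemma 4.4, where it excludes jumps and infinite values of the limit mapping. We do not know whether it can be dropped for continuous semialgebraic mappings, or whether ratio tests can be avoided in arbitrary o-minimal structures.

## References

[1] S. Basu and A. Mohammad-Nezhad: *On the complexity of analyticity in semi-definite optimization.* arXiv:2301.06257, 2023.

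[2] J. Bolte, A. Daniilidis and A. Lewis: *Tame functions are semismooth.* Mathematical Programming 117, 2009, pp. 5–19.

[3] R.S. Burachik, A.N. Iusem and B.F. Svaiter: *Enlargement of monotone operators with applications to variational inequalities.* Set-Valued Analysis 5, 1997, pp. 159–180.

[4] V. Charisopoulos and D. Davis: *A superlinearly convergent subgradient method for sharp semismooth problems.* Mathematics of Operations Research 49, 2024.

[5] H. Dan, N. Yamashita and M. Fukushima: *A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions.* Mathematics of Operations Research 27, 2002, pp. 743–754.

[6] L. van den Dries: *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge, 1998.

[7] L. van den Dries and C. Miller: *Geometric categories and o-minimal structures.* Duke Mathematical Journal 84, 1996, pp. 497–540.

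[8] M. Fukushima: *A relaxed projection method for variational inequalities.* Mathematical Programming 35, 1986, pp. 58–70.

[9] D.H. Jacobson and W. Oksman: *An algorithm that minimizes homogeneous functions of n variables in n + 2 iterations and rapidly minimizes general functions.* Journal of Mathematical Analysis and Applications 38, 1972, pp. 535–552.

[10] A. Juditsky and A. Nemirovski: *Solving variational inequalities with monotone operators on domains given by linear minimization oracles.* Mathematical Programming 156, 2016, pp. 221–256.

[11] C. Kanzow: *Strictly feasible equation-based methods for mixed complementarity problems.* Hamburger Beiträge zur Angewandten Mathematik, Reihe A, Preprint 145, 1999.

[12] M. Karapetyants, V. Kolmogorov and J. Zapata: *A superlinear arclength endgame for corank-one singular polynomial systems.* arXiv:2607.06329, 2026.

[13] C.-p. Lee and S.J. Wright: *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions.* arXiv:2602.10470, 2026.

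[14] C. Lemaréchal and R. Mifflin: *Global and superlinear convergence of an algorithm for one-dimensional minimization of convex functions.* Mathematical Programming 24, 1982, pp. 241–256.

[15] A. Lewis and C. Wylie: *A simple Newton method for local nonsmooth optimization.* arXiv:1907.11742, 2019.

[16] R. Mifflin and C. Sagastizábal: *A VU-algorithm for convex minimization.* Mathematical Programming 104, 2005, pp. 583–608.

[17] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky: *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization.* arXiv:2611.07080, 2026.

[18] A. Nemirovski, S. Onn and U.G. Rothblum: *Accuracy certificates for computational problems with convex structure.* Mathematics of Operations Research 35, 2010, pp. 52–78.

[19] A.S. Nemirovski and D.B. Yudin: *Problem Complexity and Method Efficiency in Optimization.* John Wiley & Sons, New York, 1983.

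[20] S.P. Tarasov, L.G. Khachiyan and I.I. Erlikh: *The method of inscribed ellipsoids.* Soviet Mathematics Doklady 37, 1988, pp. 226–230.
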